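# ESTIMATES FOR NORMS OF POLYNOMIALS WITH A RANDOM SPECTRUM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $s$ functions be drawn at random from a real, uniformly bounded orthonormal system of $n$ functions. We impose a mild condition on the squares of the functions, which holds for the Walsh and cosine systems. If $s\to\infty$ and $s=o(n)$, then with probability tending to one *all* $2^s$ signed sums of the chosen functions are asymptotically normal. If also $s/\log n\to\infty$, their integral-uniform norms with parameter $m\le (n/s)^{1-\eta}$ are asymptotically those of a Gaussian variable. In this regime the least uniform norm of a signed sum is $(1+o(1))\sqrt{2s\log(n/s)}$ for Hadamard matrices and for the normalized cosine system. For $s\le n^{1/2-\varepsilon}$, normality holds simultaneously for all normalized sets of uniformly small coefficients. The exponent $1/2$ cannot be increased.

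## 1. INTRODUCTION

Let $\{f_k\}_1^n$ be an orthonormal system on a probability space $(X,\mu)$. We study the polynomials

$$\sum_{j=1}^s a_j\varphi_j,\qquad \varphi_j:=f_{k_j},\tag{1}$$

where $(k_1,\dots,k_s)$ is a uniformly distributed sequence of distinct indices. The coefficients may be chosen *after* the indices are known. For signs $a_j=\theta_j=\pm1$ we denote the sum (1) by $F^\theta$.

The classical theory, which goes back to Salem and Zygmund [15], fixes the functions and takes random coefficients. Kashin and Tzafriri [10] proved lower estimates of this kind for general systems and introduced the *integral-uniform norm*

$$\|f\|_{m,\infty}:=\int_{X^m}\max_{j\le m}|f(x_j)|\,d\mu^m=\int_0^\infty\Big(1-\big(1-\mu\{|f|>y\}\big)^m\Big)dy. \tag{2}$$

It increases with $m$ and satisfies

$$\|f\|_{m,\infty}\le\min\big(m\|f\|_1,\ \sqrt m\,\|f\|_2,\ \|f\|_\infty\big).\tag{3}$$

Grigoriev [7] (see also [8]) showed that for $s$ uniformly bounded orthonormal functions and $m\le s$, the *average* of $\|F^\theta\|_{m,\infty}$ over the signs has order $\sqrt{s(1+\log m)}$. Particular signs can behave very differently, as the Dirichlet kernel and the Rudin–Shapiro polynomials show. This suggests the following

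**Question.** *If the randomness is moved from the signs to the spectrum, do the estimates for the integral-uniform norms hold for every choice of signs?*

For $L_p$-norms with $p>2$ the analogous statement fails once $s$ is much larger than $n^{2/p}$, because $\|\sum\cos k_jx\|_p\ge csn^{-1/p}$. For the integral-uniform norms the answer is positive, with asymptotically exact constants.

Put $Q:=n/s$. Let $\gamma_m$ be the norm (2) of a standard normal variable, so that $\gamma_m\sim\sqrt{2\log m}$. In Sections 2 and 3 we assume that the system satisfies conditions (a), (b) below, that $Q\to\infty$ and that $s/\log n\to\infty$. We prove that for fixed $\eta>0$, with probability tending to one,

$$\|F^\theta\|_{m,\infty}=(1+o(1))\,\gamma_m\sqrt s\qquad\text{for all }\theta\text{ and all }m\le Q^{1-\eta}.$$

For Hadamard matrices and cosines we also find the asymptotics of $\min_\theta\|F^\theta\|_{m,\infty}$ for every $m\le\infty$.

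Section 4 deals with arbitrary coefficients, under a somewhat stronger condition (b′). There the answer is governed by the Kashin–Tzafriri parameter

$$R(a):=\Big(\sum a_j^2\Big)^2\Big/\sum a_j^4 .$$

All normalized polynomials (1) with $R(a)\to\infty$ and $R(a)\ge s^2/n^{1-\varepsilon}$ are asymptotically normal at once. On the other hand, every set of $s\ge2$ out of $n=2^p$ Walsh functions supports a polynomial with $R(a)\ge s(s-1)/n$ which is far from normal.

The closest earlier results are of three kinds. Berkes [2] and Bobkov and Götze [3] proved central limit theorems for randomly selected functions, with coefficients fixed in advance. The selection theorems of Bourgain [5] and Talagrand [17] apply to all coefficients and give upper estimates up to constant factors, while Astashkin [1] obtained two-sided estimates of the distribution for subsystems of size $c\log n$. Finally, for matrices with independent subgaussian entries, a lower bound of order $\sqrt{s\log Q}$ for all signed sums follows from [13]. In our setting the matrix $(f_k(x))$ is deterministic, and we obtain the limit distribution and the exact constants.

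The proofs use Riesz products, including the complex products of Salem and Zygmund [14]. The idea of counting objects by naming a small part which predicts the rest goes back to Kleitman and Winston [12]. Compression arguments were recently applied in [6] to compare norms on subsystems. The random sparsification in Section 4 is a variant of Maurey's empirical method.

**Conventions.** Throughout, $n\to\infty$. The system and $s$ may depend on $n$, while the constant $M$ is fixed. *With high probability* (w.h.p.) means with probability tending to one. All $o(\cdot)$ terms are uniform in the coefficients and in the stated range of $m$.

For a real function $F$ with $\|F\|_2=1$ put

$$\rho(F):=\sup_y\Big|\mu\{F\le y\}-\frac1{\sqrt{2\pi}}\int_{-\infty}^ye^{-u^2/2}du\Big|.$$

By (2) and Chebyshev's inequality,

$$\big|\|F\|_{m,\infty}-\gamma_m\big|\le m\int_0^\infty\min\big(2\rho(F),y^{-2}\big)dy\le3m\sqrt{\rho(F)}.\tag{4}$$

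The function $\xi\mapsto\int e^{i\xi F}$ is 1-Lipschitz. Hence, by Esseen's smoothing inequality, to prove that $\sup\rho(F)\to0$ in probability over a random family of such $F$, it suffices to prove the same for $\sup|\int e^{i\xi F}-e^{-\xi^2/2}|$ with each fixed $\xi>0$.

## 2. THE LIMIT DISTRIBUTION AND THE LOWER ESTIMATE

We consider systems satisfying

**(a)** $\{f_k\}_1^n$ is real and orthonormal, and $\|f_k\|_\infty\le M$;

**(b)** $\|\sum_{k=1}^n(f_k^2-1)\|_2\le M\sqrt n$.

Examples are all $\pm1$-valued orthonormal systems, the system $\{\sqrt2\cos kx\}_1^n$, and the rows of $\sqrt n\,U$ for an orthogonal $n\times n$ matrix $U$ with entries $O(n^{-1/2})$.

**Theorem 1.** *Assume* (a), (b), *and let $s\to\infty$, $Q\to\infty$. Then $\max_\theta\rho(F^\theta/\sqrt s)\to0$ in probability.*

By (4) this settles the Question for bounded $m$. For growing $m$ we assume

$$s/\log n\to\infty,\qquad Q\to\infty.\tag{5}$$

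**Theorem 2.** *Assume* (a), (b), (5), *and fix $\eta>0$. Then w.h.p., for all signs $\theta$ and all $m\ge1$,*

$$\|F^\theta\|_{m,\infty}\ge(1-\eta)\,\gamma_P\sqrt s,\qquad P:=\min(m,[Q]).$$

The plan is to delete $o(s)$ terms of $F^\theta$ so that each remaining term is almost orthogonal to a few functions of the preceding ones.

Let $A>2$. An *$A$-rule* assigns to each finite sequence of functions $\pm f_k$ a set of at most $n/A$ *forbidden* indices. Given $J\subset\{1,\dots,s\}$ and signs $\theta$, we run through $j\in J$ in increasing order. The term $\theta_j\varphi_j$ is *rejected* if $k_j$ is forbidden for the sequence of terms accepted so far, and it is *accepted* otherwise. We denote the accepted terms by $g_1,\dots,g_T$ and put

$$G_t:=g_1+\dots+g_t,\qquad V_t:=g_1^2+\dots+g_t^2 .$$

**Lemma 1.** *Fix an $A$-rule and $1\le r\le s\le n/2$. With probability at least $1-e^{-r}$, for all $J$ with $|J|=r$ and all signs, the number of rejected terms is less than*

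$$v:=r\,\frac{\log(s/r)+4}{\log(A/2)}.$$

**Proof.** Fix $J$, the signs on $J$, and a subset $J'\subset J$ with $|J'|\ge v$. Given the previous indices, $k_j$ is uniform on at least $n/2$ values. So all terms of $J'$ are rejected with probability at most $(2/A)^v=(e^4s/r)^{-r}$. There are at most $(4es/r)^r$ choices of $J$, the signs and $J'$, and $4e^{-3}<e^{-1}$. $\square$

Let $|\beta|M\le1/2$ and $K\ge1$, and let $\Phi$ be a Borel function on $(0,\infty)$ with $0\le\Phi(u)\le\min(u,K)$. The triple $(\beta,K,\Phi)$ defines a positive *truncated Riesz product*

$$h_0:=1,\qquad h_t:=h_{t-1}+\beta g_t\,\Phi(h_{t-1}).$$

**Lemma 2.** *Let at most three triples be given, each with $\Delta:=r|\beta|\sqrt{6KA/n}\le1$. Then there is an $A$-rule such that $|\int h_T-1|\le\Delta$ for each triple, whenever $|J|\le r$.*

**Proof.** Forbid $k$ if $|\int\Phi(h_t)f_k|>\sqrt{3A/n}\,\|\Phi(h_t)\|_2$ for one of the triples. By Bessel's inequality this is an $A$-rule. As long as $\int h_t\le2$, we have $\|\Phi(h_t)\|_2^2\le K\int h_t\le2K$, so the next accepted term changes the integral by at most $\Delta/r$. The claim follows by induction. $\square$

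**Lemma 3.** *Let $b_j$ be real numbers with $\sum b_j^2\le\xi^2$, and let $W=\prod(1+ib_j\varphi_j)$. Then for every real $F\in L_2$*

$$\Big|\int e^{i\xi F}-e^{-\xi^2/2}\Big|\le\Big|\int W-1\Big|+\Big\|\xi F-\sum b_j\varphi_j\Big\|_2+C(\xi,M)\Big(\Big\|\sum b_j^2\varphi_j^2-\xi^2\Big\|_1+\max|b_j|\Big).$$

**Proof.** For real $y$ we have $|\log(1+iy)-iy-y^2/2|\le|y|^3/3$. Since $\sum b_j^2\varphi_j^2\le M^2\xi^2$, this gives pointwise

$$\Big|e^{-\xi^2/2}W-e^{i\sum b_j\varphi_j}\Big|\le C(\xi,M)\Big(\Big|\sum b_j^2\varphi_j^2-\xi^2\Big|+\max|b_j|\Big).$$

It remains to integrate and use $|e^{iy}-e^{iz}|\le|y-z|$. $\square$

We also need to control $V:=\sum_{j=1}^s\varphi_j^2$. For $\zeta>0$ let $E:=\{x:|V(x)-s|>\zeta s\}$. By (b), the mean $n^{-1}\sum f_k^2$ is within $\zeta/2$ of 1 outside a set of measure at most $4M^2/(\zeta^2n)$. At the other points we apply Hoeffding's inequality for sampling without replacement [9] and get

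$$\mathsf E\,\mu E\le\frac{4M^2}{\zeta^2n}+2\exp\Big(-\frac{\zeta^2s}{2M^4}\Big).\tag{6}$$

Under (5) we take $\zeta=(\log n/s)^{1/4}\to0$. Then (6) and Markov's inequality show that w.h.p.

$$\mu E=o(1/Q),\qquad V=(1+o(1))s\ \text{ outside }E.\tag{7}$$

**Proof of Theorem 1.** Fix $\xi>0$ and take $J=\{1,\dots,s\}$, $A=\sqrt Q$. The products $W_t=\prod_{u\le t}(1+i\xi g_u/\sqrt s)$ are bounded by $e^{M^2\xi^2/2}$. Forbid $k$ if $|\int W_tf_k|>\sqrt{A/n}\,\|W_t\|_2$. This is an $A$-rule, and telescoping gives

$$\Big|\int W_T-1\Big|\le C(\xi,M)\sqrt{sA/n}=o(1).$$

By Lemma 1, w.h.p. only $o(s)$ terms are rejected, whatever the signs. By (6) with $\zeta=s^{-1/4}$, w.h.p. $\|V/s-1\|_1=o(1)$. Apply Lemma 3 with $F=F^\theta/\sqrt s$, taking $b_j=\xi\theta_j/\sqrt s$ for accepted $j$ and $b_j=0$ otherwise. Every term on its right-hand side is $o(1)$. $\square$

**Proof of Theorem 2.** We may assume $\eta<1/10$. First let $m$ be a power of two with $m_0\le m\le Q^{1-\eta}$, where $m_0=m_0(\eta)$ is large.

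**Step 1.** Put

$$q=\frac{\log m}{1+4\eta},\qquad\beta=\sqrt{2q/s},\qquad K=e^{(1+3\eta)q},\qquad K'=Ke^{\eta^2q}\le m,\qquad A=Q^{\eta/2}.$$

By (5), $\beta=o(1)$. Write $Z_t(\beta)=\prod_{u\le t}(1+\beta g_u)$. The choice $\Phi(u)=u\chi_{\{u\le K\}}$ produces this product, stopped at the first time it exceeds $K$.

Let $h,h^+,h^-$ be the final values of the stopped products with parameters $(\beta,K)$, $((1+\eta)\beta,K')$ and $((1-\eta)\beta,K)$. Apply Lemma 2 with $r=s$. Since $\Delta^2\le CQ^{-\eta/2}\log Q$, the integrals of $h,h^+,h^-$ equal $1+o(1)$. Also $h\le2K$.

There are $o(s)$ values of $m$. Hence, by Lemma 1, w.h.p. only $o(s)$ terms are rejected for all these $m$ and all signs. We assume this and (7). Then outside $E$ we have $V_t\le V_T=(1+o(1))s$.

**Step 2.** Taylor's formula gives $\log Z_t(\beta)=\beta G_t-qV_t/s+o(q)$. Therefore, for $c=1\pm\eta$,

$$\log Z_t(c\beta)=c\log Z_t(\beta)+c(1-c)\,qV_t/s+o(q).\tag{8}$$

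We show that three sets carry little of the integral of $h$. The first is $E$, where $\int_Eh\le2K\mu E=o(1)$.

Let $S$ be the set of $x\notin E$ at which $Z_t(\beta)>K$ for some $t$. For this $t$, (8) gives

$$\log Z_t((1+\eta)\beta)\ge(1+3\eta+2\eta^2-o(1))q>\log K'.$$

Thus $h^+>K'$ on $S$. Hence $\mu S\le2/K'$ and $\int_Sh\le4e^{-\eta^2q}$.

Let $S'$ be the set of $x\notin E\cup S$ at which $Z_T(\beta)\le e^{(1-3\eta)q}$. There $h=Z_T(\beta)$, and (8) gives $Z_T((1-\eta)\beta)\ge e^{\eta^2q}h$. Consequently, on $S'$,

$$e^{\eta^2q}h\le\min\big(Z_T((1-\eta)\beta),K\big)\le h^-,$$

so that $\int_{S'}h\le2e^{-\eta^2q}$.

**Step 3.** For large $m_0$ the remaining set $S''=X\setminus(E\cup S\cup S')$ satisfies $\int_{S''}h\ge1/2$. Hence $m\,\mu S''\ge m/(4K)=e^{\eta q}/4$. On $S''$ we have $\beta G_T\ge(2-4\eta)q$, that is, $G_T\ge(1-2\eta)\sqrt{2qs}$. Now (2) gives, for large $m_0$,

$$\|G_T\|_{m,\infty}\ge(1-5\eta)\sqrt{2s\log m}.$$

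The rejected terms contribute $o(\sqrt{s\log m})$ by Lemma 4 of Section 3, whose proof uses only Lemmas 1 and 2. Thus $\|F^\theta\|_{m,\infty}\ge(1-6\eta)\sqrt{2s\log m}$.

For an arbitrary $m\ge2m_0$, apply this to the largest power of two not exceeding $\min(m,Q^{1-\eta})$, and recall that $\gamma_m\sim\sqrt{2\log m}$. For $m<2m_0$ use Theorem 1 and (4). This proves the theorem with $C\eta$ in place of $\eta$, where $C$ is absolute, which is enough. $\square$

## 3. THE UPPER ESTIMATES

The bound of Theorem 2 is asymptotically attained by every choice of signs when $m\le Q^{1-\eta}$.

**Theorem 3.** *Assume* (a), (b), (5), *and fix $\eta\in(0,1)$. Then w.h.p., for all signs $\theta$ and all $m\le Q^{1-\eta}$,*

$$\|F^\theta\|_{m,\infty}\le(1+\eta)\,\gamma_m\sqrt s.$$

We first estimate the accepted part of a sum. Take $K=m$ and $\Phi(u)=\min(u,m)$, and let $\ell(h)=\int_1^hdu/\Phi(u)$. The function $\Phi$ is nondecreasing and 1-Lipschitz. Hence, for $|y|\le1/2$ of either sign,

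$$\ell(h+y\Phi(h))-\ell(h)=\int_0^y\frac{\Phi(h)\,dz}{\Phi(h+z\Phi(h))}\ge\log(1+y).$$

Summing over the accepted terms, we obtain

$$\sum_t\log(1+\beta g_t)\le\ell(h_T)\le\log m+h_T/m .$$

Use this for $\beta$ and $-\beta$, together with $\log(1+y)\ge y-y^2/2-|y|^3$ and (3). We conclude that if $0<\beta\le1/(2M)$ and $r\beta\sqrt{6mA/n}\le1$, then the rule of Lemma 2 ensures, for $|J|\le r$,

$$\|G_T\|_{m,\infty}\le\frac\beta2\|V_T\|_{m,\infty}+\beta^2M^3r+\frac{\log m+4}{\beta}.\tag{9}$$

**Lemma 4.** *Assume* (a), (5), *and fix $\eta\in(0,1)$. Then w.h.p., for all powers of two $2\le m\le Q^{1-\eta}$, all $J$ and all signs,*

$$\Big\|\sum_{j\in J}\theta_j\varphi_j\Big\|_{m,\infty}\le C(\eta,M)\sqrt{|J|\log m}+o(\sqrt s).$$

**Proof.** Let $r=|J|$. By (3) the norm is at most $\min(Mr,\sqrt{mr})$. This gives the claim if $r\le\max(\log m,\,s^{1/4},\,s/Q)$.

For larger $r$ take

$$\beta=\frac1{2M}\sqrt{\frac{\log m}r},\qquad A=\frac sr\,Q^{\eta/2}.$$

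Then $\Delta^2\le CQ^{-\eta/2}\log Q$, so (9) applies and bounds the accepted part by $C(M)\sqrt{r\log m}$. Since $\log(s/r)\le\log Q$, Lemma 1 bounds the number of rejected terms by $(1-\eta/4)r$ for large $Q$. The probability that this fails for some $m$ and $r$ is at most $\log_2Q\sum_{r>s^{1/4}}e^{-r}=o(1)$.

Apply the same argument to the set of rejected terms, and continue until the first case is reached. The resulting bounds form a geometric series. $\square$

**Proof of Theorem 3.** Let $2\le m\le Q^{1-\eta/2}$ be a power of two. Apply (9) with $r=s$, $\beta=\sqrt{2\log m/s}$ and $A=Q^{\eta/4}$. By (3) and (7),

$$\|V_T\|_{m,\infty}\le(1+o(1))s+mM^2s\,\mu E=(1+o(1))s.$$

Hence

$$\|G_T\|_{m,\infty}\le\Big(1+\frac2{\log m}+o(1)\Big)\sqrt{2s\log m}.$$

By Lemma 1, w.h.p. there are $o(s)$ rejected terms for all such $m$ and all signs. By Lemma 4 they contribute $o(\sqrt{s\log m})$. For $m\ge m_0(\eta)$ the theorem follows by rounding $m$ up to a power of two. For smaller $m$ it follows from Theorem 1 and (4). $\square$

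For the basic examples Theorem 2 is exact for larger $m$ as well.

**Theorem 4.** *Assume* (a), (b), (5). *Suppose that $X$ consists of $N\le Mn$ points of equal measure, or that $f_k=\sqrt2\cos kx$. Then w.h.p., uniformly in $m\ge1$,*

$$\min_\theta\|F^\theta\|_{m,\infty}=(1+o(1))\,\gamma_P\sqrt s,\qquad\min_\theta\|F^\theta\|_\infty=(1+o(1))\sqrt{2s\log Q}.$$

**Proof.** In view of Theorems 2 and 3, it suffices to prove the upper bound for the uniform norm. We follow Spencer's partial colouring method and use two known results.

- Kleitman [11]: a subset of $\{\pm1\}^s$ of Hamming diameter at most $2d<s$ has at most $\sum_{j\le d}\binom sj$ elements.
- Spencer [16]: any $u\le N$ vectors in $[-1,1]^N$ have a signed sum whose coordinates are at most $C\sqrt{u\log(2N/u)}$ in absolute value.

Let $X$ be finite and assume (7). Then $E$ has at most $s$ points. Fix $\eta>0$, put $y=\sqrt{2(1+\eta)s\log Q}$, and let $z_x(\theta)$ be an integer nearest to $F^\theta(x)/(2y)$. By the exponential estimate for Rademacher sums, for large $Q$ the average of $|z_x|$ over $\theta$ is at most $4\exp(-y^2/(2V(x)))$. So the average of $\sum_x|z_x|$ is at most

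$$4NQ^{-1-\eta/2}+4sQ^{-1/M^2}\le\tfrac12sQ^{-c},\qquad c=c(\eta,M)>0.$$

Thus $\sum_x|z_x|\le w:=[sQ^{-c}]$ for at least half of the signs. There are at most $\binom{2N+w}{w}=e^{o(s)}$ such integer vectors. Hence $2^se^{-o(s)}$ sets of signs share the same vector $(z_x)$.

By Kleitman's theorem, two of them, $\theta$ and $\theta'$, agree in only $u=o(s)$ places. The vector $(\theta-\theta')/2$ assigns signs to the other places, and the corresponding sum is bounded by $y$. Spencer's theorem supplies the remaining $u$ signs at the cost $CM\sqrt{u\log(2N/u)}=o(\sqrt{s\log Q})$. Since $\eta$ is arbitrary, the finite case follows.

The cosine system restricted to $Dn$ equidistant points of the circle, $D\ge5$, satisfies the assumptions of the finite case with $M=D$. By Bernstein's inequality, the maximum of $|F^\theta|$ over this net is at least $(1-\pi/D)\|F^\theta\|_\infty$. Since $D$ is arbitrary, the proof is complete. $\square$

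**Corollary 1.** *Assume* (5). *For $s$ random rows of an arbitrary Hadamard matrix of order $n$, the least uniform norm of a signed sum is w.h.p. $(1+o(1))\sqrt{2s\log(n/s)}$.*

**Remark.** Hadamard matrices also show that restrictions on $Q$ and $m$ are needed, however the rows are selected. If $Q$ is bounded, Spencer's theorem gives signs with $\|F^\theta\|_\infty\le C\sqrt s$, so Theorem 1 fails.

Next, let $m\le n$ and take a set $e\subset X$ of $p=\lceil n/m\rceil$ points. By Khinchin's inequality, $\sum_j|\sum_{x\in e}\epsilon_x\varphi_j(x)|\ge cs\sqrt p$ for some signs $\epsilon_x$. So for some $\theta$ the mean of $|F^\theta|$ over $e$ is at least $cs/\sqrt p$. By [7, Theorem 3], the norm $\|F^\theta\|_{m,\infty}$ is at least $1-(1-\mu e)^m$ times this mean, and hence at least $c'\sqrt{sm/Q}$. Therefore the bound of Theorem 3 fails when $m\le n$ and $m/(Q\log Q)\to\infty$.

## 4. POLYNOMIALS WITH ARBITRARY COEFFICIENTS

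With arbitrary coefficients one can pick out a structured part of the spectrum. Consider any $s\ge2$ of the first $n=2^p$ Walsh functions. At least $s(s-1)/(2n)$ of their pairs have the same product $w\ne1$, and these pairs are disjoint. The sum of their members has the factor $1+w$, so it vanishes on a set of measure at least $1/2$. After normalization we get a polynomial $F$ with

$$R(a)\ge s(s-1)/n,\qquad\rho(F)\ge1/4.\tag{10}$$

We show that for a random spectrum this example is extremal up to a factor $n^\varepsilon$. We replace (b) by

**(b′)** $\|\sum c_k(f_k^2-1)\|_2\le M(\sum c_k^2)^{1/2}$ for all real $c_k$.

This holds for $\pm1$-valued systems and for the cosine system.

**Theorem 5.** *Assume* (a), (b′), *and fix $\varepsilon\in(0,1)$. Let $R_n\to\infty$ and $s^2/n^{1-\varepsilon}\le R_n\le s$. Then*

$$\sup\Big\{\rho\Big(\sum a_j\varphi_j\Big):\ a\in\mathbb R^s,\ \sum a_j^2=1,\ R(a)\ge R_n\Big\}\to0$$

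*in probability. In particular, for fixed $m$, w.h.p. all these polynomials have $\|\cdot\|_{m,\infty}$-norm $\gamma_m+o(1)$.*

The condition $R_n\le s$ only says that the family is nonempty. Since $R(a)\ge1/\max a_j^2$, we obtain

**Corollary 2.** *Assume* (a), (b′), *and let $s\le n^{1/2-\varepsilon}$, $\alpha_n\to0$. Then w.h.p. $\rho(\sum a_j\varphi_j)=o(1)$ simultaneously for all real $a$ with $\sum a_j^2=1$ and $\max|a_j|\le\alpha_n$.*

By the example (10), the conclusion of the Corollary fails for every selection of Walsh functions if $s/\sqrt n\to\infty$.

The union bound of Lemma 1 is now too expensive, because it pays for the whole support of $a$. We show instead that rejected terms can be recognized from a small random part of the polynomial, either singly or in pairs.

**Proof of Theorem 5.** The assumptions imply $s\le n^{1-\varepsilon}$. Fix $\xi>0$ and $\tau\in(0,1/2]$ with $1/\tau$ an integer. Put $L=\lceil20/\varepsilon\rceil$ and $\kappa=\varepsilon/20$. The constants $C$ in Steps 1–4 may depend on $\xi,\tau,\varepsilon,M$.

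**Step 1.** A *pattern* consists of a nonempty set $D\subset\{1,\dots,s\}$, a subset $D'\subset D$, and numbers $c_l\in n^{-1}\mathbb Z$, $l\in D$, with $\sum c_l^2\le(\xi/\tau)^2$. For $j\notin D$ put

$$W_j:=\prod_{l\in D:\ l\in D'\text{ or }l<j}(1+ic_l\varphi_l).$$

Let $W_j^l$ be the same product with the $l$-th factor omitted, if it is present. All these products are bounded by $C$.

Call a position $j\notin D$ *predicted* if

$$|D|\,\Big|\int\varphi_jW_j\Big|^2+\sum_{l\in D}\Big|\int\varphi_j\varphi_lW_j^l\Big|^2\ge n^{-\varepsilon/4}.\tag{11}$$

Call an ordered pair $(j,l)$ of distinct positions outside $D$ *linked* if $|\int\varphi_j\varphi_lW_j|^2\ge n^{-\varepsilon/4}$. We claim that w.h.p. every pattern, with $d=|D|$, has the following properties:

(i) there are fewer than $Ld$ predicted positions;

(ii) if $d\ge s^2n^{\varepsilon/2-1}$, then every family of disjoint linked pairs has fewer than $Ld$ members.

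Fix a pattern, reveal $k_l$ for $l\in D$, and put $v=Ld$. By Bessel's inequality, for each $j$ at most $Cdn^{\varepsilon/4}$ values of $k_j$ satisfy (11). So (i) fails with probability at most

$$\binom sv\big(Cdn^{\varepsilon/4-1}\big)^v\le\big(Csn^{\varepsilon/4-1}\big)^v\le n^{-\varepsilon v/5}.$$

Once $k_j$ is revealed, at most $Cn^{\varepsilon/4}$ values of $k_l$ make $(j,l)$ linked. So (ii) fails with probability at most

$$\binom{s^2}v\big(Cn^{\varepsilon/4-1}\big)^v\le\big(Cs^2n^{\varepsilon/4-1}/d\big)^v\le n^{-\varepsilon v/5}.$$

For large $n$ there are at most $n^{3d}$ patterns of size $d$, and $\varepsilon v/5\ge4d$. The claim follows. From now on we fix indices $k_1,\dots,k_s$ for which it holds.

**Step 2.** Let $a$ be as in the theorem. Let $b_j$ be $\xi a_j$ rounded towards zero to a multiple of $1/n$, so that $\|b-\xi a\|_2\le n^{-1/2}$. Rank the positions by decreasing $|b_j|$, and let $b_r^*$ be the $r$-th largest of these numbers.

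Let $r_0$ be the power of two in $[R_n^{1-\varepsilon/4},2R_n^{1-\varepsilon/4})$. Reject the positions of rank at most $r_0$. For $r=r_0,2r_0,4r_0,\dots$ with $r<s$, let $J_r$ be the block of positions with ranks in $(r,2r]$.

Run through the blocks in this order, and through each block in increasing order of $j$. Let $W$ be the product of $1+ib_l\varphi_l$ over the positions accepted so far. Accept $j\in J_r$ if

$$\Big|\int\varphi_jW\Big|\le r^{-1/2-\kappa},\tag{12}$$

and reject it otherwise. Since $\sum_{j\in J_r}|b_j|\le\xi\sqrt r$, the final product satisfies

$$\Big|\int W-1\Big|\le\xi\sum_{r=r_0,2r_0,\dots}r^{-\kappa}=o(1).\tag{13}$$

Fix a block $J_r$ and let $J$ be the set of its rejected positions. In Steps 3 and 4 we prove that

$$|J|\le150L^2\tau r.\tag{14}$$

**Step 3.** Let $H$ be the set of positions of rank at most $\lceil\tau r\rceil$. Let $T$ be the set of accepted positions with ranks in $(\lceil\tau r\rceil,2r]$. Note that $|b_l|\le\xi/\sqrt{\tau r}$ on $T$.

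Choose independent random subsets $B,B'\subset T$, each containing every element independently with probability $\tau$. In this step all probabilities and expectations refer to $B$ and $B'$. Put $u_l=\tau^{-1}\chi_B(l)$. Define a pattern by $D=H\cup B\cup B'$, $D'=D\setminus J_r$ and

$$c_l=\begin{cases}b_l,&l\in H\text{ accepted},\\0,&l\in H\text{ rejected},\\u_lb_l,&l\in B\cup B'.\end{cases}$$

The set $D$ does not meet $J$.

Fix $j\in J$, and let $T_j$ consist of the elements of $T$ examined before $j$ in Step 2. Put

$$Y=\int\varphi_jW_j,\qquad Y_l=\int\varphi_j\varphi_lW_j^l\quad(l\in T_j),\qquad \mathcal N=\Big(\sum_{l\in T_j}|Y_l|^2\Big)^{1/2}.$$

Since the $u_l$ are independent with mean 1, $\mathsf EW_j$ is exactly the product against which $j$ was tested in (12). Thus

$$|\mathsf EY|>r^{-1/2-\kappa}.\tag{15}$$

We claim that

$$\mathsf E|Y-\mathsf EY|^2\le\frac Cr\,\mathsf E\mathcal N^2,\qquad\operatorname{Var}\mathcal N\le\frac Cr.\tag{16}$$

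We use the Efron–Stein inequality [4, Theorem 3.1]. For a real function $Z$ of independent variables it states that $\operatorname{Var}Z\le\sum_p\mathsf E(Z-Z^{(p)})_+^2$, where $Z^{(p)}$ is obtained by replacing $u_p$ with an independent copy $u_p'$. Since $Y-Y^{(p)}=i(u_p-u'_p)b_pY_p$, the first bound follows by considering real and imaginary parts.

For the second bound put $\psi_l=\varphi_l/(1+iu_lb_l\varphi_l)$. For $l,p\in T_j$ we have

$$Y_l-Y_l^{(p)}=i(u_p-u_p')b_pY_{lp},\qquad\text{where } Y_{lp}:=\int\varphi_jW_j\psi_l\psi_p\ \ (l\ne p),\quad Y_{pp}:=0.$$

Since $|\psi_l-\varphi_l|\le M^2|b_l|/\tau$, we have $\|\sum w_l\psi_l\|_2\le C\|w\|_2$ for all complex $w$. The function $\varphi_jW_j$ is bounded, and so are the omitted diagonal entries. Hence the matrix $(Y_{lp})$ has operator norm at most $C$.

Choose $w$ with $\|w\|_2\le1$, depending on $u$, such that $\mathcal N=\sum w_lY_l$. Then $\mathcal N^{(p)}\ge|\sum w_lY_l^{(p)}|$, and therefore

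$$\sum_p\big(\mathcal N-\mathcal N^{(p)}\big)_+^2\le\tau^{-2}\sum_pb_p^2\Big|\sum_lw_lY_{lp}\Big|^2\le\frac Cr.$$

This proves (16).

Call $j$ *detected* if at least one of the three numbers

$$|D|\,|Y|^2,\qquad\sum_{l\in B'\cap T_j}|Y_l|^2,\qquad\max_{l\in T_j}|Y_l|^2\tag{17}$$

is at least $n^{-\varepsilon/4}$. We show that this has probability at least $1/2-o(1)$. Note that $|D|\ge\tau r$ and $r^{-4\kappa}\ge n^{-\varepsilon/5}$.

Suppose first that $\mathsf E\mathcal N^2\le r^{-4\kappa}$. By (15), (16) and Chebyshev's inequality, $|D||Y|^2\ge\tau r^{-2\kappa}/4$ with probability $1-o(1)$.

Suppose now that $\mathsf E\mathcal N^2>r^{-4\kappa}$. Then (16) gives $\operatorname{Var}\mathcal N=o(\mathsf E\mathcal N^2)$, so $\mathcal N^2\ge r^{-4\kappa}/2$ with probability $1-o(1)$. Fix such a $B$. If $\max|Y_l|^2\ge\tau\mathcal N^2/8$, then $j$ is detected. Otherwise the second number in (17), as a function of $B'$, has mean $\tau\mathcal N^2$ and variance at most $\tau^2\mathcal N^4/8$. So it is at least $\tau\mathcal N^2/2$ with probability at least $1/2$, and again $j$ is detected.

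Finally, $|D|\le10\tau r$ with probability $1-o(1)$. Averaging over $j\in J$, we find for large $n$ a choice of $B,B'$ such that $\tau r\le d=|D|\le10\tau r$ and at least $|J|/3$ positions of $J$ are detected.

**Step 4.** For this pattern

$$d\ge\tau r_0\ge\tau R_nn^{-\varepsilon/4}\ge s^2n^{\varepsilon/2-1},$$

so (ii) applies. Let $\Lambda$ be the union of a maximal family of disjoint linked pairs. Then $|\Lambda|\le2Ld$. Enlarge the pattern by adding $\Lambda$ to $D$ with zero coefficients. This does not change the products $W_j$.

Every detected $j\notin\Lambda$ is predicted by the enlarged pattern. For the first two numbers in (17) this is immediate from (11). For the third, let $|Y_l|^2\ge n^{-\varepsilon/4}$. Then $l\in D\cup\Lambda$, since otherwise $(j,l)$ would be a linked pair disjoint from $\Lambda$. So $|Y_l|^2$ is one of the terms in (11). Now (i) gives

$$|J|/3\le2Ld+L(2L+1)d\le5L^2d,$$

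which proves (14).

**Step 5.** By the Cauchy–Schwarz inequality and (14),

$$\sum_{j\text{ rejected}}b_j^2\le\xi^2\sqrt{r_0/R_n}+150L^2\tau\sum_{r=r_0,2r_0,\dots}r(b_r^*)^2\le o(1)+300L^2\xi^2\tau.$$

Apply Lemma 3 to $F=\sum a_j\varphi_j$ and the accepted coefficients $b_j$. We have $\max|b_j|\le\xi R_n^{-1/4}$, and (b′) gives

$$\Big\|\sum_{j\text{ accepted}}b_j^2(\varphi_j^2-1)\Big\|_2\le M\xi^2R_n^{-1/2}.$$

Together with (13), this shows that w.h.p., for all admissible $a$,

$$\Big|\int e^{i\xi F}-e^{-\xi^2/2}\Big|\le C(\xi,\varepsilon,M)\sqrt\tau+o(1).$$

The last constant does not depend on $\tau$, and $\tau$ can be taken arbitrarily small. This proves the first assertion of the theorem, and the second follows from (4). $\square$
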